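# LOWER BOUNDS FOR THE FINITE GENERATION METHOD WITH ENRICHED POLYTOPES

Claude

*Autonomous unpublished manuscript*

The finite generation method of Rockafellar and Wets contracts the dual error of a strongly quadratic stochastic program by a factor $1-1/(4\rho)$ when the coupling constant $\rho$ is large. They suggest keeping old generators and adding one derived from Jensen's inequality. It is shown that these devices cannot improve the worst-case order $1/\rho$, even if each subproblem ranges over all feasible points in the affine hull of the past generators and projected gradient arcs. For each $\rho>250$ and each horizon $N$ there are a two-scenario problem of dimension $O(N)$ and a starting point for which every such variant has the exact factor $1-250/\rho$. For variants that always use the Jensen generator, the same order is reached, up to a factor $1+(\log N)/m$, with one-sided quadratic penalties on $m$ random constraints. Without that generator, the latter examples are solved in three iterations.

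*Key words:* Stochastic Programming, Finite Generation, Gradient Projection, Subspace Methods, Lower Bounds.

## 1. Introduction

The finite generation method of Rockafellar and Wets [8] solves a two-stage stochastic program by maximizing its dual objective over a sequence of small polytopes. Each polytope must contain two prescribed points, and the convergence estimate uses only the segment between them. Any further generators are left to the user. We ask how much can be gained from this freedom.

Let $\Omega$ be a finite probability space with expectation $E$. Since our aim is a lower bound, it suffices to treat the case of [8] in which the quadratic terms have identity matrices:

$$\text{minimize}\quad F(x)=c\cdot x+\tfrac12|x|^2+E\psi_\omega(x)\quad\text{over } x\in X, \tag{P}$$

$$\psi_\omega(x)=\max_{z_\omega\in Z_\omega}\{z_\omega\cdot[h_\omega-T_\omega x]-\tfrac12|z_\omega|^2\}.$$

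Here $X\subset\mathbb R^n$ and $Z_\omega\subset\mathbb R^m$ are nonempty convex polyhedra. The choice $Z_\omega=\mathbb R^m$ gives the two-sided penalty $\frac12|h_\omega-T_\omega x|^2$, and $Z_\omega=\mathbb R^m_+$ gives the one-sided penalty $\frac12|[h_\omega-T_\omega x]_+|^2$. With

$$L(x,z)=c\cdot x+\tfrac12|x|^2+E\{z_\omega\cdot[h_\omega-T_\omega x]-\tfrac12|z_\omega|^2\},$$

the dual problem is

$$\text{maximize}\quad G(z)=\min_{x\in X}L(x,z)\quad\text{over } z\in Z=\textstyle\prod_\omega Z_\omega. \tag{D}$$

The coupling constant is a number $\rho$ such that $T_\omega T_\omega^*\le\rho I$ for all $\omega$.

Iteration $\nu$ of the method finds the saddle point $(\bar x^\nu,\bar z^\nu)$ of $L$ on $X\times Z^\nu$ and the maximizer $z^\nu$ of $L(\bar x^\nu,\cdot)$ on $Z$. It then selects a polytope $Z^{\nu+1}\subset Z$ containing $\bar z^\nu$ and $z^\nu$. Write

$$\bar\varepsilon_\nu=\max(\mathrm D)-G(\bar z^\nu),\qquad \varepsilon_\nu=F(\bar x^\nu)-G(\bar z^\nu).$$

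By [8, Theorem 5],

$$\bar\varepsilon_{\nu+1}\le\big(1-1/(4\rho)\big)\bar\varepsilon_\nu\quad\text{when }\rho\ge\tfrac12. \tag{1.1}$$

Two ways of doing better are suggested in [8]. One is to retain earlier generators. The other, in the remark closing Section 4 of that paper, is to add the maximizer $\hat z^\nu$ of a separable minorant of $G$ furnished by Jensen's inequality.

There is reason to expect a large gain. Accelerated gradient projection solves (D) with $1/\sqrt\rho$ in place of $1/\rho$ (Nesterov [6, Section 2.2]). In unconstrained minimization, accelerated rates come automatically from optimizing over the span of the past gradients; see Drori and Taylor [2]. Moreover, $z^\nu$ and $\hat z^\nu$ are analogues of the long and short steps of geometric descent [1, 3]. For two-sided penalties the expectation is correct, as we verify in Section 2.

We prove that it fails when the dual variables are constrained. In Section 2 we define a class of runs that includes both suggestions, projected gradient steps of the kind used by Zhu and Rockafellar [12], and arbitrary feasible extrapolation. Section 3 shows how to build a stochastic program around prescribed iterates. Section 4 gives a problem on which all runs in the class coincide and have the factor $1-250/\rho$. Section 5 treats one-sided penalties, for runs that always include $\hat z^\nu$. There a single random constraint forces a constant times $\rho/\log\rho$ iterations to halve the error. All the examples have a finite horizon, a specified starting point, and constraints on $x$.

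Among earlier lower bounds, those of Lan [5] and Pokutta [7] concern methods that reach the feasible set through linear optimization. They do not apply once projections are allowed. Zhang, Saha and Vishwanathan [11] treat cutting-plane methods with full memory for nonsmooth losses. Taylor, Hendrickx and Glineur [10] find the exact rate of gradient projection without memory. Kuruzov, Dorofeev and Gasnikov [4] show that certain choices of memory fail to accelerate unconstrained subspace methods. We know of no earlier bound that rules out acceleration when projections, unlimited memory and exact subspace optimization are all present. The device of prescribing points, gradients and values and then interpolating them is taken from [9], and is also used in [4].

## 2. Enriched polytopes

Give $(\mathbb R^m)^\Omega$ the inner product $\langle z,z'\rangle=E\{z_\omega\cdot z'_\omega\}$ and the norm $\|\cdot\|$. The symbol $|\cdot|$ always denotes the unweighted Euclidean norm. Put $\Phi=-G$. The minimizer $x(z)$ of $L(\cdot,z)$ on $X$ is the projection of $ET_\omega^*z_\omega-c$ on $X$, and

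$$\nabla\Phi(z)_\omega=z_\omega-h_\omega+T_\omega x(z). \tag{2.1}$$

Thus $\Phi$ is strongly convex with modulus 1, and $\nabla\Phi$ is Lipschitz with constant $1+\rho$. The point $\bar z^\nu$ is the unique minimizer of $\Phi$ on $Z^\nu$, and $\bar x^\nu=x(\bar z^\nu)$.

The *arc* at $\bar z^\nu$ consists of the points

$$z^\nu(s)=\operatorname{proj}_Z\big(\bar z^\nu-s\nabla\Phi(\bar z^\nu)\big),\qquad 0\le s\le1.$$

For $s>0$ one has equivalently

$$z^\nu(s)=\operatorname*{argmax}_{z\in Z}\{L(\bar x^\nu,z)-\tfrac12(s^{-1}-1)\|z-\bar z^\nu\|^2\}. \tag{2.2}$$

The arc joins $\bar z^\nu$ to $z^\nu$. The *Jensen generator* is the maximizer of the minorant in [8, (4.31)]:

$$\hat z^\nu=\operatorname*{argmax}_{z\in Z}\{L(\bar x^\nu,z)-Ef^\nu(T_\omega^*(z_\omega-\bar z^\nu_\omega))\}, \tag{2.3}$$

$$f^\nu(w)=\max_{x\in X}\{[w-\nabla_xL(\bar x^\nu,\bar z^\nu)]\cdot(x-\bar x^\nu)-\tfrac12|x-\bar x^\nu|^2\}.$$

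Let $M^{\nu+1}$ be the affine hull of the arcs and Jensen generators of iterations $1,\dots,\nu$. Call a run *admissible* if $Z^1=\{\bar z^1\}$ and the later sets are closed, convex and satisfy

$$\{\bar z^\nu,z^\nu\}\subset Z^{\nu+1}\subset Z\cap M^{\nu+1}. \tag{2.4}$$

Call it *enriched* if in addition $\hat z^\nu\in Z^{\nu+1}$ for every $\nu$.

The Frank–Wolfe, cutting-plane and compromise rules [8, (3.31), (3.32), (3.34)], started from one point, are admissible with or without $\hat z^\nu$. The choice within (2.4) may even use full knowledge of the problem. Some upper restriction is needed for a lower bound, since otherwise the solution itself could be placed in $Z^2$.

For comparison we first record what memory achieves without dual constraints. The proof is the quadratic averaging argument of [1, 3].

**Proposition 1.** *Suppose $Z_\omega=\mathbb R^m$ for all $\omega$, and $Z^{\nu+1}\supset Z^\nu\cup\{z^\nu\}$ for all $\nu$. Then*

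$$\bar\varepsilon_{\nu+1}\le\big(1-(1+\rho)^{-1/2}\big)^{\nu-1}\varepsilon_1 .$$

**Proof.** Put $\lambda=(1+\rho)^{-1/2}$ and $g^\nu=\nabla\Phi(\bar z^\nu)$. Then $z^\nu=\bar z^\nu-g^\nu$ and $\varepsilon_\nu=\frac12\|g^\nu\|^2$, and

$$\Phi(z)\ge -L(\bar x^\nu,z)=\Phi(\bar z^\nu)-\varepsilon_\nu+\tfrac12\|z-z^\nu\|^2 .$$

Define $Q_1=-L(\bar x^1,\cdot)$ and $Q_\nu=(1-\lambda)Q_{\nu-1}-\lambda L(\bar x^\nu,\cdot)$. Each $Q_\nu$ is a minorant of $\Phi$ of the form $\beta_\nu+\frac12\|z-y^\nu\|^2$, with $y^\nu\in\operatorname{co}\{z^1,\dots,z^\nu\}\subset Z^{\nu+1}$.

Optimality of $\bar z^\nu$ gives $\langle g^\nu,y^{\nu-1}-\bar z^\nu\rangle\ge0$, whence $\frac12\|y^{\nu-1}-z^\nu\|^2\ge\varepsilon_\nu$. Therefore

$$\beta_\nu\ge(1-\lambda)\beta_{\nu-1}+\lambda[\Phi(\bar z^\nu)-\varepsilon_\nu]+\lambda(1-\lambda)\varepsilon_\nu .$$

Since $\bar z^\nu-\lambda^2g^\nu\in Z^{\nu+1}$, we also have $\Phi(\bar z^{\nu+1})\le\Phi(\bar z^\nu)-\lambda^2\varepsilon_\nu$. Subtraction yields

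$$\Phi(\bar z^{\nu+1})-\beta_\nu\le(1-\lambda)[\Phi(\bar z^\nu)-\beta_{\nu-1}].$$

Finally, $\beta_\nu\le\min\Phi$ and $\Phi(\bar z^2)-\beta_1\le\varepsilon_1$. □

## 3. Prescribing the iterates

Smooth convex interpolation [9] does not suffice by itself for our purpose. The interpolant must come from a problem (P) with polyhedral $X$. We must also control $\hat z^\nu$, which depends on more than the gradient at $\bar z^\nu$.

Let $\Omega_0$ be a finite probability space, and let $Z_0=\prod_{\omega\in\Omega_0}Z_\omega$ be a product of polyhedra in $\mathbb R^m$. Let $\mathcal K$ be a finite index set containing $1,\dots,N$. For $k\in\mathcal K$, suppose we are given $p^k\in Z_0$, $g^k\in(\mathbb R^m)^{\Omega_0}$ and $\phi_k\in\mathbb R$. Put

$$r^k=g^k-p^k,\qquad p^k(s)=\operatorname{proj}_{Z_0}(p^k-sg^k),$$

$$R_{kl}=\phi_k-\phi_l-\langle g^l,p^k-p^l\rangle-\tfrac12\|p^k-p^l\|^2 .$$

Split each scenario into two equally likely copies to obtain $\Omega=\Omega_0\times\{+,-\}$. We identify vectors on $\Omega_0$ with vectors on $\Omega$ that do not depend on the sign. This preserves inner products and commutes with projection.

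**Proposition 2.** *Let $2/\rho\le\sigma<1$. Suppose that for all distinct $k,l\in\mathcal K$,*

$$R_{kl}>2|r^k-r^l|^2/\rho, \tag{3.1}$$

*and that, when $k\in\{1,\dots,N\}$, also*

$$R_{kl}\ge2\,[p^k(\sigma)-p^k]_\omega\cdot[r^l-r^k]_\omega\quad\text{for all }\omega\in\Omega_0. \tag{3.2}$$

*Then there is a problem* (P) *on $\Omega$, with the given sets $Z_\omega$ and with $T_\omega T_\omega^*=\rho I$, such that $\Phi(p^k)=\phi_k$ and $\nabla\Phi(p^k)=g^k$ for all $k\in\mathcal K$. For $k=1,\dots,N$, the Jensen generator at $p^k$ is $p^k(\sigma)$.*

**Proof.** Put $\rho_2=\sigma^{-1}-1$ and $\rho_1=\rho-\rho_2\ge\rho/2$. The first-stage variable is

$$x=(x',x'',x''')\in(\mathbb R^m)^{\Omega_0}\times\mathbb R^{\mathcal K}\times\mathbb R^m .$$

Let $x^k=(r^k/\sqrt{\rho_1},\,\eta e_k,\,0)$, where $e_k$ is the $k$th unit vector. By (3.1) we can take $\eta>0$ so small that $|x^k-x^l|^2\le R_{kl}$ for all $k\ne l$. Define

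$$X=\operatorname{co}\{x^k\}+(\{0\}\times\{0\}\times\mathbb R^m),\qquad T_{(\omega,\pm)}x=\sqrt{\rho_1}\,x'_\omega\pm\sqrt{\rho_2}\,x''',\qquad h=0 .$$

Then $T_\omega T_\omega^*=\rho I$. Choose $c=(0,c'',0)$ so that $L(x^k,p^k)=-\phi_k$ for all $k$. The $k$th of these equations determines $c''_k$.

The function $L(x^l,\cdot)$ has Hessian $-I$, and its gradient at $p^l$ is $-g^l$. Hence $L(x^l,p^k)-L(x^k,p^k)=R_{kl}$. For $w^k=\nabla_xL(x^k,p^k)$ this gives

$$w^k\cdot(x^l-x^k)=R_{kl}-\tfrac12|x^l-x^k|^2\ge\tfrac12R_{kl}>0\qquad(l\neq k). \tag{3.3}$$

The third block of $w^k$ vanishes because the two signs cancel. Thus $x(p^k)=x^k$, and the assertions about $\Phi$ follow from (2.1).

At the pair $(x^k,p^k)$, the function in (2.3) splits as

$$f^\nu(T_{(\omega,\pm)}^*u)=\tfrac12\rho_2|u|^2+f_\omega(u),$$

where $f_\omega\ge0$ is the corresponding maximum over $\operatorname{co}\{x^l\}$. We have $f_\omega(u)=0$ whenever $u\cdot[r^l-r^k]_\omega\le w^k\cdot(x^l-x^k)$ for all $l$. By (3.2) and (3.3), this holds for $u=[p^k(\sigma)-p^k]_\omega$.

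By (2.2), $p^k(\sigma)$ is the unique maximizer in (2.3) when the terms $f_\omega$ are omitted. These terms are nonnegative and vanish at that point, so it remains the maximizer when they are restored. □

**Corollary.** *In this problem, let $2\le k\le N$, and suppose that*

$$\langle g^k,z-p^k\rangle\ge0\quad\text{for all } z\in Z_0\cap\operatorname{aff}\{p^j(s)\mid 1\le j<k,\ 0\le s\le1\}. \tag{3.4}$$

*If an admissible run has $\bar z^j=p^j$ for $j<k$, and if $p^k\in Z^k$, then $\bar z^k=p^k$.*

**Proof.** The earlier Jensen generators lie on the arcs, so $Z^k$ is contained in the set in (3.4). Hence $p^k$ minimizes $\Phi$ on $Z^k$. □

## 4. A lower bound for all admissible runs

**Theorem 1.** *Let $\rho>250$ and $N\ge2$. There are a problem* (P) *with two scenarios, dimensions $O(N)$ and $T_\omega T_\omega^*=\rho I$, and a starting point, for which all admissible runs have the same first $N$ iterates. They satisfy*

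$$\bar\varepsilon_\nu=\tfrac32(1-250/\rho)^\nu\qquad(\nu=1,\dots,N).$$

*The primal errors $F(\bar x^\nu)-\min(\mathrm P)$ decrease in the same exact ratio.*

The idea is to make each arc leave $\bar z^k$ in a direction $d_k$ that has a large component toward the solution. This direction also has a component $w_k$, which is rewarded in iteration $k$ and penalized in all the others. The constraints keep the components $w_k$ from cancelling one another.

**Proof.** Put $\lambda=(250/\rho)^{1/2}$ and $\tau=1-\lambda^2$. Let $\Omega_0$ be a single point and $m=2N+1$. Choose mutually orthogonal vectors $v_1,\dots,v_{N+1},w_1,\dots,w_N$ with $|v_k|^2=\tau^k$ and $|w_k|^2=10\tau^k$. For $k=1,\dots,N$, define

$$p^k=-v_{N+1}-\lambda\sum_{j=k}^Nv_j,\qquad d_k=3v_k-2p^k+w_k,\qquad n_k=\sum_{j\ne k}w_j,$$

$$g^k=n_k-d_k,\qquad \phi_k=\tfrac32\tau^k .$$

Add an index $\infty$ with $p^\infty=0$, $g^\infty=\sum_jw_j$ and $\phi_\infty=0$. With $s_0=(1+\lambda)/(10+5\lambda)\in[\frac1{10},\frac2{15}]$, let

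$$Z_0=\operatorname{co}\{0,\ p^1,\ p^k+v_k,\ p^k+s_0d_k\mid k=1,\dots,N\}.$$

Since $p^{k+1}=p^k+\lambda v_k$, all the points $p^k$ belong to $Z_0$. Note also that

$$w_j\cdot z\ge0\quad\text{for all } z\in Z_0\text{ and all } j. \tag{4.1}$$

For $j,k\le N$ we have $p^j\cdot p^k=\tau^{\max\{j,k\}}$. The product $p^j\cdot v_k$ is $-\lambda\tau^k$ if $j\le k$ and is zero otherwise. Consequently

$$d_k\cdot v_k=(3+2\lambda)\tau^k,\qquad |d_k|^2=(23+12\lambda)\tau^k,$$

$$d_j\cdot d_k=(4+6\lambda)\tau^{\max\{j,k\}},\qquad d_j\cdot v_k\ge0\qquad(j\ne k).$$

It follows that

$$g^k\cdot v_j=0\quad(j<k),\qquad g^k\cdot d_j=10\tau^j-d_k\cdot d_j\ge0\quad(j\ne k). \tag{4.2}$$

We first determine the arcs. Put $u_k=-g^k-v_k=2(v_k-p^k)+w_k-n_k$. Its inner products are as follows.

| | $j<k$ | $j=k$ | $j>k$ |
|---|---|---|---|
| $u_k\cdot p^j$ | $-2(1+\lambda)\tau^k$ | $-2(1+\lambda)\tau^k$ | $-2\tau^j$ |
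| $u_k\cdot v_j$ | $0$ | $2(1+\lambda)\tau^k$ | $2\lambda\tau^j$ |
| $u_k\cdot d_j$ | $\le0$ | $(20+10\lambda)\tau^k$ | $\le0$ |

Thus $u_k\cdot z\le0$ on $Z_0$, with equality on the segment from $p^k+s_0d_k$ to $p^k+v_k$. So $u_k$ is normal to $Z_0$ along that segment. By (4.1), $-n_k$ is normal to $Z_0$ on the whole triangle formed by the segment and $p^k$. Now

$$p^k-sg^k=(p^k+sd_k)-sn_k,\qquad p^k-g^k=(p^k+v_k)+u_k .$$

The first identity shows that $p^k(s)=p^k+sd_k$ for $s\le s_0$. Convex combinations of the first identity at $s=s_0$ with the second show that $p^k(s)$ then follows the segment to $p^k(1)=p^k+v_k$.

Every $z$ in (3.4) therefore has the form $p^k+\sum_{j<k}(\xi_jv_j+\eta_jd_j)$. By (4.1), $\eta_j\ge0$. Hence (3.4) follows from (4.2).

Next we check the hypotheses of Proposition 2. Let $k<l$, allowing $l=\infty$ with $\tau^\infty=0$ and $v_\infty=w_\infty=0$. Then

$$|p^k-p^l|^2=\tau^k-\tau^l,\qquad g^l\cdot(p^k-p^l)=0,\qquad -g^k\cdot(p^l-p^k)=3\lambda\tau^k+2(\tau^k-\tau^l).$$

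Hence $R_{kl}=\tau^k-\tau^l$ and $R_{lk}=3\lambda\tau^k$. Both are at least $\lambda^2\tau^k=250\tau^k/\rho$. The decomposition

$$r^k-r^l=(p^k-p^l-3v_k)-2w_k+(3v_l+2w_l)$$

is orthogonal, so

$$|r^k-r^l|^2=(50+6\lambda)\tau^k+48\tau^l\le104\tau^k.$$

This proves (3.1). Take $\sigma=2/\rho<s_0$. For either order of the two indices, the right side of (3.2) is at most $(4/\rho)\sqrt{35\cdot104}\,\tau^k<250\tau^k/\rho$.

Proposition 2 now supplies the problem. By (4.1), $p^\infty$ solves (D), and the optimal value is zero. Start at $p^1$. If $\bar z^k=p^k$ and $k<N$, then $p^{k+1}$ lies between $\bar z^k$ and $z^k=p^k+v_k$, so it belongs to every admissible $Z^{k+1}$. The corollary gives $\bar z^k=p^k$ for all $k\le N$, and $\bar\varepsilon_k=\phi_k$.

Finally, $\varepsilon_k=-g^k\cdot v_k-\frac12|v_k|^2=(\frac52+2\lambda)\tau^k$. The primal error is therefore $(1+2\lambda)\tau^k$. □

**Remark.** Steps longer than 1 would not help. The products above show that $p^k+v_k$ maximizes $v_k\cdot z$ on $Z_0$. Hence $-g^k=u_k+v_k$ is normal there, and $p^k(s)=p^k(1)$ for all $s\ge1$.

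By [10], the single point $z^\nu(2/(\rho+2))$ already has dual error at most $(\rho/(\rho+2))^2\bar\varepsilon_\nu$. In terms of worst-case iteration counts, the best admissible run is thus within a constant factor of gradient projection with a fixed step and no memory.

## 5. One-sided quadratic penalties

The polytope in Theorem 1 was designed for the purpose, whereas the penalty models emphasized in [8] have products of intervals. We now show that half-lines are enough to defeat the enriched runs.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $m\ge1$, $N\ge3$, $\Lambda=1+(\log N)/m$ and $\rho>K\Lambda$. Then there are a problem* (P) *with $Z_\omega=\mathbb R^m_+$ and $T_\omega T_\omega^*=\rho I$, and a starting point, such that:*

(a) *All enriched runs have the same first $N$ iterates, and for $\nu\le N$,*

$$F(\bar x^\nu)-\min(\mathrm P)\ge\bar\varepsilon_\nu\ge(1-K\Lambda/\rho)^{\nu-1}\bar\varepsilon_1>0 .$$

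(b) *Every run with $Z^1=\{\bar z^1\}$ and $Z^2=\operatorname{co}\{\bar z^1,z^1\}$ has $\varepsilon_3=0$.*

For $m\ge\log N$, part (a) matches the order of (1.1). For $m=1$ and $N=\lceil\rho\rceil$, it shows that halving the error can take a constant times $\rho/\log\rho$ iterations. Part (b) applies to all three rules of [8] cited in Section 2, when $\hat z^\nu$ is left out.

The construction uses a small absolute constant $\delta$ and parameters $t,\gamma\in(0,\delta]$. The constants implied in $O(\delta)$ are absolute; in particular they do not depend on $N,m,t,\gamma$. We take $\delta$ small enough for the finitely many comparisons below.

**The scenarios.** Put $Q=\lceil6/\delta\rceil$, and let $\ell$ be the least multiple of $m$ with $\delta\ell\ge2\log_2(N+2)$. We use the standard random coding argument. Two random words of length $\ell$ over $Q$ letters agree in at least $i=\lceil\delta\ell\rceil$ places with probability at most

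$$\binom\ell iQ^{-i}\le\Big(\frac{3\ell}{iQ}\Big)^i\le2^{-i}\le(N+2)^{-2}.$$

So there are words $\pi_{-1},\dots,\pi_N$, any two of which agree in at most $\delta\ell$ places. In $S=\{1,\dots,\ell\}\times\{1,\dots,Q\}\times\mathbb Z/5$, put

$$S_k=\{(i,\pi_k(i),k\bmod5)\mid1\le i\le\ell\}.$$

Form the disjoint union of the following weighted sets:

- a set $D$ of $\ell$ points and three copies $A,A',B$ of $S$, each point having weight $1/\ell$;
- sets $U_k,V_k$ $(0\le k\le N)$ of $m$ points each, each point having weight $\mu/m$, where $\mu=\delta/(N+1)$.

The total weight is $W=1+15Q+2\delta$. Cut the union into blocks of $m$ points of equal weight. These blocks are the scenarios of $\Omega_0$, with probabilities proportional to their weights. If $(\cdot,\cdot)$ is the weighted inner product on the points, then $\langle\cdot,\cdot\rangle=\kappa(\cdot,\cdot)$ with $\kappa=m/W$. Let $Z_0$ be the nonnegative orthant.

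Write $A_k,A'_k,B_k$ for the copies of $S_k$. Let $e,a_k,a'_k,b_k,u_k,v_k$ be the indicators of $D,A_k,A'_k,B_k,U_k,V_k$. Let $\bar b_k$ be the indicator of $B\setminus(B_k\cup B_{k-1}\cup B_{k-2})$. Then

$$(a_k,a_k)=1,\qquad(a_j,a_k)=0\ \text{ if }0<|j-k|\le4,\qquad0\le(a_j,a_k)\le\delta\ \text{ if }j\ne k, \tag{5.1}$$

and likewise for the families $a'$ and $b$.

**The data.** Put $\theta=1-t$ and $\alpha=[\theta^{-1}-\gamma(1+\mu)]^{1/2}=1+O(\delta)$. Let $\bar z$ equal 2 on $D\cup A\cup A'$ and 0 elsewhere. For $k=1,\dots,N$, define

$$\begin{aligned}
d'_k&=\theta^k[-e+\alpha(\theta a_k-a_{k-1})+\theta a'_k-\theta^{-1}a'_{k-2}],\\
d_k&=d'_k+\gamma\theta^{k+1}(b_k+u_k),\\
o_k&=\theta^k(b_{k-1}+u_{k-1}+v_k),\\
w_k&=\theta^k[\alpha a_{k-1}+a'_{k-1}+\theta^{-1}a'_{k-2}]+\gamma o_k+\gamma\textstyle\sum_{j>k}\theta^jv_j,\\
y_k&=\theta^ke+tw_k,\qquad p^k=\bar z+y_k,\\
g^k&=-d_k+o_k+\tfrac5{4\gamma}\theta^k\bar b_k .
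\end{aligned}$$

Most of the error lies in $D$. The component on $B_k$ plays the role of the penalized component in Section 4. The components on $A$ and $A'$ will make the data compatible with convexity, and those on $U_k$ and $V_k$ prevent extrapolation.

**Proposition 3.** *These data satisfy* (3.4)*. Moreover,*

$$p^k(s)=p^k+sd_k-\min\{s,\gamma t\}\,o_k\qquad(0\le s\le1), \tag{5.2}$$

*and $p^k(t)=p^{k+1}$ for $k<N$.*

**Proof.** On $D\cup A\cup A'$, the vector $p^k-sg^k$ remains nonnegative. On the support of $o_k$ we have $p^k=\gamma t\,o_k$ and $g^k=o_k$. On the support of $\bar b_k$ we have $p^k=0<g^k$. Elsewhere $g^k=-d_k\le0$. This proves (5.2), and substitution gives $p^k(t)=p^{k+1}$.

Fix $k\ge2$. By (5.1) and the choice of $\alpha$,

$$(g^k,d_{k-1})=\theta^{2k}[-\theta^{-1}+\alpha^2+\gamma(1+\mu)]=0 .$$

For $j\le k-2$,

$$(g^k,d_j)=-(d'_k,d'_j)+\gamma\theta^{j+1}(g^k,b_j).$$

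Both terms on the right vanish when $j=k-2$. When $j\le k-3$, (5.1) gives

$$(d'_k,d'_j)=\theta^{k+j}(1+O(\delta)),\qquad\gamma\theta^{j+1}(g^k,b_j)=\theta^{k+j}(\tfrac54+O(\delta)).$$

Thus $(d'_k,d'_j)\ge0$ and $(g^k,d_j)\ge0$ for $1\le j\le k-2$. Also $(g^k,o_1)=\theta(g^k,b_0)\ge0$.

Any $z$ in (3.4) can be written as

$$z=p^k+\sum_{j=1}^{k-1}(\xi_jd_j+\eta_j\gamma o_j).$$

Nonnegativity on $V_j$ gives $\eta_j\ge0$. Nonnegativity on $U_j$ gives $\xi_j+\eta_{j+1}\ge0$ for $j\le k-2$. For these $j$ we have $\gamma o_{j+1}=d_j-d'_j+\gamma\theta^{j+1}v_{j+1}$ and $(g^k,v_{j+1})=0$. Hence

$$(g^k,z-p^k)=\eta_1\gamma(g^k,o_1)+\sum_{j=1}^{k-2}\big[(\xi_j+\eta_{j+1})(g^k,d_j)+\eta_{j+1}(d'_k,d'_j)\big]\ge0.\qquad\square$$

**Proof of Theorem 2.** We add two indices, $\infty$ and $\circ$, again writing $p^k=\bar z+y_k$. For the first, put $y_\infty=w_\infty=g^\infty=0$. The second will be the iterate reached in (b). Put

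$$p^\circ=p^1+t\,(p^1(1)-p^1).$$

By (5.2), $y_\circ=\theta^2e+tw_\circ$ with $w_\circ=w_2+\theta\gamma o_1$. Define

$$g^\circ=y_\circ+\lambda\gamma^{-1}(b_0+b_1),$$

with $\lambda$ chosen to make $g^\circ$ orthogonal to $p^1(1)-p^1=d_1-\gamma t\,o_1$. This condition reads $\lambda\theta(\theta-t)=\theta^3+O(\delta)$, so $\lambda=1+O(\delta)$.

Set $\theta_k=\theta^k$ for $1\le k\le N$, $\theta_\infty=0$ and $\theta_\circ=1$. Set $\beta_k=\theta_k^2$, except that $\beta_\circ=\frac14$. For every index define

$$q_k=g^k-y_k,\qquad\phi_k=\kappa\big[\tfrac12(y_k,y_k)+(q_k,y_k)-t\beta_k\big].$$

Then $r^k=q_k-\bar z$, and each $q_k$ vanishes on $D$. Substitution gives

$$R_{kl}=\kappa t\,[\beta_l-\beta_k+J_{kk}-J_{kl}],\qquad\text{where } J_{kl}=(w_k,q_l). \tag{5.3}$$

We claim that

$$R_{kl}\ge\tfrac1{10}\kappa t\,(\theta_k^2+\theta_l^2)\qquad(k\ne l). \tag{5.4}$$

Consider first $1\le k,l\le N$. We have $(w_k,g^k)=\theta^{2k}[\alpha^2+\theta^{-2}+\gamma(1+2\mu)]$ and $(w_k,y_k)=O(\delta)\theta^{2k}$. Thus

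$$J_{kk}=(2+O(\delta))\theta_k^2. \tag{5.5}$$

For $l\ne k$, nonnegativity of $w_k$ and $y_l$ gives $J_{kl}\le(w_k,[g^l]_+)$. Off $D$,

$$[g^l]_+=\theta^l\big[\alpha a_{l-1}+\theta^{-1}a'_{l-2}+b_{l-1}+u_{l-1}+v_l+\tfrac5{4\gamma}\bar b_l\big].$$

By (5.1),

$$(w_k,[g^l]_+)=\theta^{k+l}\big[(a'_{k-1},a'_{l-2})+\tfrac54(b_{k-1},\bar b_l)+O(\delta)\big].$$

If $l=k+1$, the first product in the brackets is 1 and the second is 0. Otherwise they are at most $\delta$ and 1. Hence

$$J_{kl}\le(\tfrac54+O(\delta))\theta_k\theta_l. \tag{5.6}$$

Both (5.5) and (5.6) hold trivially when an index is $\infty$. So when neither index is $\circ$, the bracket in (5.3) is at least $(\frac38-O(\delta))(\theta_k^2+\theta_l^2)$.

For $1\le k\le N$ we have $J_{k\circ}=\lambda\theta^k(b_{k-1},b_0+b_1)$. This is $1+O(\delta)$ for $k=1,2$ and $O(\delta)$ for larger $k$. Thus $J_{k\circ}\le\theta_k^2+O(\delta)$, also for $k=\infty$, and the bracket for $R_{k\circ}$ is at least $\frac14-O(\delta)$.

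Next, $J_{\circ\circ}=2\lambda\theta^2=2+O(\delta)$. For $l\ne\circ$,

$$J_{\circ l}=J_{2l}+\theta\gamma(o_1,q_l)\le(\tfrac52+O(\delta))\theta_l.$$

Indeed, the second term vanishes for $l=2$, and for other $l$ each term is at most $(\frac54+O(\delta))\theta_l$. Since $0\le\theta_l\le1$, the bracket for $R_{\circ l}$ is at least

$$\theta_l^2-\tfrac52\theta_l+\tfrac74-O(\delta)\ge\tfrac14-O(\delta).$$

This proves (5.4).

Now take $\gamma=1/(120W)$ and $\sigma=\gamma t$. For $1\le k\le N$, put $\Delta=p^k(\sigma)-p^k=\gamma t(d_k-o_k)$. For every index $l$, the entries of $q_l$ lie in $[-2\theta_l,2\theta_l]$ off $B$ and in $[-2\theta_l,2\theta_l/\gamma]$ on $B$. The entries of $\Delta$ are as follows:

- Off $B$, they have absolute value at most $2\gamma t\theta_k$.
- On $B_k$, they equal $\gamma^2t\theta^{k+1}$.
- On $B_{k-1}$, they equal $-\gamma t\theta_k$; here $q_k\le\theta_k$.
- On the rest of $B$, they vanish.

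In every case, the product of corresponding entries of $\Delta$ and $q_l-q_k$ is at most

$$4\gamma t\theta_k(\theta_k+\theta_l)\le6\gamma t(\theta_k^2+\theta_l^2).$$

A scenario has $m$ entries and $12m\gamma=\kappa/10$. So (3.2) follows from (5.4).

Apart from the sets $V_j$ with $j>k$, the vector $q_k$ has at most $15Q\ell+3m$ nonzero entries. Those sets contribute at most $mt^2\sum_{j>k}\theta^{2j}\le m\theta_k^2$ to $|q_k|^2$. Since $m\le\ell$, there is an absolute constant $K_1$ with $|q_k|^2\le K_1\ell\theta_k^2$, and this holds for $k=\circ,\infty$ too. By (5.4), condition (3.1) is met if

$$t\rho>40K_1W\ell/m.$$

We also need $t\rho\ge2/\gamma$. Because $\ell/m$ is at most an absolute multiple of $\Lambda$, both requirements hold for $t=K_2\Lambda/\rho$ with a suitable absolute $K_2$. Put $K=K_2/\delta\ge5K_2$. The hypothesis on $\rho$ then ensures $t\le\delta$.

Proposition 2 supplies the problem, and $\bar z$ solves (D) with value zero. Start at $p^1$.

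For (a), suppose an enriched run has reached $\bar z^k=p^k$ with $k<N$. Then $Z^{k+1}$ contains $p^k(\gamma t)$ and $p^k(1)$. By (5.2) it also contains $p^k(t)=p^{k+1}$. Proposition 3 and the corollary give $\bar z^k=p^k$ for all $k\le N$.

From $\bar\varepsilon_k=\phi_k$ and (5.5),

$$\tfrac12\kappa\theta^{2k}\le\bar\varepsilon_k\le\tfrac12\kappa\theta^{2k}(1+3t).$$

For $k\ge2$ it follows that

$$\bar\varepsilon_k/\bar\varepsilon_1\ge(1-3t)(1-t)^{2k-2}\ge(1-5t)^{k-1}\ge(1-K\Lambda/\rho)^{k-1}.$$

For the primal error we use strong concavity of $L(\bar x^k,\cdot)$ and the entries of $z^k=p^k(1)$ on $A_k\cup A'_k$:

$$\begin{aligned}
F(\bar x^k)-\min(\mathrm P)&\ge L(\bar x^k,z^k)-L(\bar x^k,\bar z)\ge\tfrac12\|z^k-\bar z\|^2\\
&\ge\tfrac12\kappa(1+\alpha^2)\theta^{2k+2}\ge\bar\varepsilon_k .
\end{aligned}$$

For (b), the point $p^\circ$ lies in the segment $Z^2$ and its gradient is orthogonal to that segment. Hence $\bar z^2=p^\circ$. Since $q_\circ$ is nonnegative and supported on $B$,

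$$z^2=[p^\circ-g^\circ]_+=[\bar z-q_\circ]_+=\bar z .$$

Thus $\bar z\in Z^3$, and the third iteration produces the saddle point. □

Parts (a) and (b) together show that adding the Jensen generator, although it cannot worsen the next subproblem, can slow a whole run by an unbounded factor.

We have not tried to optimize the constants, and $K$ is very large. Two questions remain open. One is whether the factor $\Lambda$ can be removed for fixed $m$. The other is whether enriched runs with full memory are faster than (1.1) indicates when the penalties are one-sided and $X=\mathbb R^n$.
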